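# Dimension-Free Approximation of Markov Chain Sampling Methods and Annealing Algorithms by Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Metropolis and heat-bath chains on $\mathbb R^d$ with Gaussian steps of variance $\ell^2/d$ in every coordinate. Suppose that the energy has a Lipschitz gradient and that the temperature is bounded away from zero. We show that, from any initial state, $O(d)$ steps of the chain stay within a dimension-free mean-square distance of a Langevin diffusion. The diffusion runs on the clock of accepted moves, at a temperature generated by the chain. For a stationary chain, the nominal temperature can be used instead. For strongly convex energies with dimension-free curvature bounds, we determine the total-variation mixing time from a typical state to first order. It exhibits cutoff, and for the Metropolis chain it is asymptotically smallest at acceptance rate 0.234. Finally, for periodic energies satisfying further smoothness and ergodicity conditions, we show that the zero-temperature chain, started uniformly and with $\ell$ large, is itself an annealing algorithm.

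**Key Words.** Annealing algorithms, sampling methods, diffusion approximation, optimal scaling, cutoff, global optimization.

## 1. Introduction

A Gibbs distribution can be sampled, or cooled toward its ground states, either by a Markov chain of Metropolis type or by a Langevin diffusion. Gelfand and Mitter (Ref. 1) connected the two methods. They showed that, in a fixed dimension and as the step size vanishes, single-coordinate Metropolis and heat-bath chains converge weakly to one Langevin diffusion, at speeds in the ratio two to one. Their aim was to deduce the behavior of the chains from that of the diffusion, and they observed that weak convergence does not suffice for large times.

When all $d$ coordinates move at once, the useful step variance is of order $1/d$. Each step then changes the energy by an amount of order one, and the small-step expansion no longer applies. Roberts, Gelman, and Gilks (Ref. 2) obtained a Langevin limit in this regime for stationary chains with independent, identically distributed coordinates. Its speed is greatest at acceptance rate 0.234.

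That limit has been extended to Gibbs random fields (Ref. 3), to perturbations of Gaussian measures (Ref. 4), to targets with restricted dependence among the coordinates (Ref. 5), and to the heat-bath rule (Ref. 6). General criteria for the mean-square jump are given in Ref. 7. Out of equilibrium, nonlinear diffusion limits are known for product measures and for perturbed Gaussians (Refs. 8, 9). All these diffusion limits require special structure and concern $O(d)$ steps. For general strongly convex energies, the spectral gap is known up to constant factors, and there are corresponding upper bounds on the mixing time (Ref. 10). Gap comparisons with the diffusion are given in Ref. 11.

In this paper, we remove the structural assumptions. For every energy with a Lipschitz gradient, and at temperatures bounded away from zero, we couple $O(d)$ steps of the whole chain to a Langevin diffusion. The error is bounded independently of $d$, while the driving Wiener process moves a distance of order $\sqrt d$.

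This accuracy allows us to reach large times. For strongly convex energies with dimension-free curvature bounds, we express the mixing time of the chain from a typical state through that of the diffusion, with the exact leading constant. To our knowledge, neither cutoff nor the optimality of 0.234 for a total-variation mixing time was previously known for such a class.

The coupling also shows that the temperature of the diffusion need not be the temperature in the acceptance rule, and can be positive when the latter is zero. For smooth periodic short-range energies, a chain which never moves uphill then gets arbitrarily close to the minimum energy per coordinate in $O(d)$ steps, given a uniform start and a large step constant.

Section 2 states and discusses the results. Sections 3 to 6 contain the proofs.

## 2. Main Results and Discussion

Fix $\ell>0$ and put $\sigma=\ell/\sqrt d$. Let $\xi$ denote a standard Gaussian vector in $\mathbb R^d$, with density $\varphi$. For an energy $U$, set

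$$D(x,\xi)=U(x+\sigma\xi)-U(x).$$

Given $X_k=x$, the candidate $x+\sigma\xi$ is accepted as $X_{k+1}$ with probability $s(D(x,\xi)/T_k)$. Otherwise, $X_{k+1}=x$. Here $T_k$ is the temperature, and $s$ is one of

$$s_{\rm M}(u)=\min(1,e^{-u}),\qquad s_{\rm H}(u)=1/(1+e^u).$$

These give the Metropolis and heat-bath chains. With the convention $s_{\rm M}'(0)=0$, both satisfy

$$0\le -s'\le s,\qquad s(u)=e^{-u}s(-u),\qquad s_{\rm M}/2\le s\le s_{\rm M}. \tag{1}$$

Let $N_k$ be the number of acceptances in the first $k$ steps. We compare $X_k$ with $Y(\sigma^2N_k)$, where

$$dY(t)=-\tfrac12\beta(t)\nabla U(Y(t))\,dt+dW(t),\qquad Y(0)=X_0. \tag{2}$$

Up to a change of time, this is the Langevin algorithm at temperature $1/\beta(t)$. Measuring Monte Carlo time through the acceptance rate is an established heuristic in the simulation of colloids (Ref. 12). Our basic condition is the following.

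(A1) $U$ is differentiable, and $\nabla U$ is Lipschitz with constant $L$.

Define

$$\beta_k(x)=-\frac{2}{T_k}\,\frac{E\,s'(D(x,\xi)/T_k)}{E\,s(D(x,\xi)/T_k)}\in[0,2/T_k]. \tag{3}$$

**Theorem 2.1.** Assume (A1), and let $T_k\ge T_*>0$. For any initial distribution, the chain can be constructed together with a standard Wiener process $W$ so that the following holds. The process

$$\beta(t)=\beta_k(X_k),\qquad \sigma^2N_k\le t<\sigma^2N_{k+1},$$

is nonanticipative, and the solution of (2) satisfies, for every $t>0$,

$$E\max_{k\le td}|X_k-Y(\sigma^2N_k)|^2\le C .$$

The constant depends only on $L,\ell,T_*,t$.

For the Metropolis rule, (3) has a simple meaning: the effective inverse temperature is $2/T_k$ times the fraction of accepted moves that go uphill.

We turn to sampling. Take $T_k=1$, suppose that $\pi\propto e^{-U}$ is a probability measure, and let $Z$ solve (2) with $\beta\equiv1$. With $z$ a standard normal variable, put

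$$\nu(x)=\sigma|\nabla U(x)|,\qquad \alpha(\nu)=E\,s(\nu^2/2+\nu z).$$

For the Metropolis rule, $\alpha(\nu)=2\Phi(-\nu/2)$, where $\Phi$ is the normal distribution function.

**Theorem 2.2.** Assume (A1), and let $T_k=1$ and $X_0\sim\pi$. There is a coupling such that, for every $t>0$,

$$E\max_{k\le td}|X_k-Z(\sigma^2N_k)|^2\le C,\qquad E\max_{k\le td}|N_k-k\alpha(\nu(X_0))|\le C\sqrt d .$$

The constant depends only on $L,\ell,t$.

Thus the chain follows the Langevin diffusion at speed $\ell^2\alpha(\nu(X_0))$ per $d$ steps. No independence, convexity, or decay of correlations is needed. If $\pi$ has several phases, the speed may depend on the phase in which the chain starts.

For large times, we add a condition.

(A2) $U(x)-m|x|^2/2$ is convex, where $m>0$.

Let $P$ be the kernel of the chain and $S_t$ the semigroup of $Z$. Define

$$\delta_X(k)=\int\|P^k(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx),\qquad \delta_Z(t)=\int\|S_t(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx).$$

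These measure how well a process started at a typical fixed point has forgotten it. Put

$$k_d(\epsilon)=\min\{k:\delta_X(k)\le\epsilon\},\qquad t_d=\inf\{t:\delta_Z(t)\le1/2\},\qquad \bar\nu=\int\nu\,d\pi .$$

**Theorem 2.3.** Assume (A1) and (A2), and let $T_k=1$. For $0<\epsilon<1$ and $d\ge d_0$,

$$\left|k_d(\epsilon)-\frac{d\,t_d}{\ell^2\alpha(\bar\nu)}\right|\le Cd,\qquad C^{-1}\log d\le t_d\le C\log d. \tag{4}$$

Here $C$ and $d_0$ depend only on $m,L,\ell,\epsilon$.

Formula (4) has three consequences.

(i) The leading term does not depend on $\epsilon$. Hence there is cutoff from typical states, with a window $O(d)$.

(ii) The time $t_d$ does not depend on $\ell$, and $\bar\nu$ is proportional to $\ell$. The leading term is therefore smallest when $\bar\nu^2\alpha(\bar\nu)$ is largest. This occurs at acceptance rate about 0.234 for the Metropolis chain and 0.158 for the heat-bath chain (Refs. 2, 6).

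(iii) At equal step sizes, the heat-bath mixing time exceeds the Metropolis one asymptotically by the factor $\alpha_{\rm M}(\bar\nu)/\alpha_{\rm H}(\bar\nu)\in(1,2)$. The factor two of Ref. 1 is its limit as $\ell\to0$.

We do not claim (4) for atypical initial states, from which the effective temperature can differ from one.

Finally, consider $T_k=0$, so that a candidate is accepted exactly when it lowers the energy. This is the $(1+1)$ evolution strategy with a fixed step size (Ref. 13). We take a sequence of energies, one for each $d$, with a common constant $L$.

(A3) $U$ is $C^2$ and has period one in each coordinate, and $\Delta U$ is Lipschitz with constant $L\sqrt d$.

On the torus, let $\pi_\beta\propto e^{-\beta U}$. Write

$$H(\rho|\pi)=\int\log(d\rho/d\pi)\,d\rho,\qquad I(\rho|\pi)=\int|\nabla\log(d\rho/d\pi)|^2\,d\rho .$$

For a given $B>0$, the next condition excludes macroscopic metastable states down to temperature $1/B$. It is implied by a dimension-free logarithmic Sobolev inequality on $[0,B]$.

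(A4) For each $\epsilon>0$, there is $\delta>0$ such that, for all large $d$, all $\beta\in[0,B]$, and all positive $C^1$ densities $\rho$,

$$I(\rho|\pi_\beta)\le\delta d\quad\text{implies}\quad H(\rho|\pi_\beta)\le\epsilon d .$$

**Theorem 2.4.** Assume (A1), (A3), and (A4). Let $T_k=0$, and let $X_0$ be uniform on $[0,1]^d$. Fix $0<B'<B$ and $\eta>0$. For each sufficiently large fixed $\ell$, there are an integer $K$, times $t_*=t_*(d)\le K$, and deterministic schedules $\beta:[0,t_*]\to[0,B]$ depending on $d$, such that the chain can be coupled to the solution $Y$ of (2) with the following properties:

(a) $d^{-1/2}\max\{|X_k-Y(\sigma^2N_k)|:\sigma^2N_k\le t_*\}\to0$ in probability as $d\to\infty$;

(b) for large $d$ and every $t\le t_*$, the law $\rho_t$ of $Y(t)$ on the torus satisfies $\min_{0\le\gamma\le B}H(\rho_t|\pi_\gamma)\le\eta d$;

(c) with probability tending to one, $U(X_{Kd})\le\int U\,d\pi_{B'}+2\eta d$.

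Under these conditions, pure descent follows a Langevin algorithm which stays near thermal equilibrium. The step constant $\ell$ controls the cooling rate.

Call $U$ a *short-range energy* if the coordinates are indexed by a cube in a fixed lattice $\mathbb Z^n$ and $U=\sum_iV_i$, where each $V_i$ has period one, depends only on coordinates within a fixed distance of $i$, and has uniformly bounded derivatives up to order three. No translation invariance or sign condition is imposed.

**Corollary 2.1.** For any sequence of short-range energies and any $\eta>0$, there are $\ell$ and $K$ such that the zero-temperature chain with a uniform start satisfies $U(X_{Kd})\le\min U+\eta d$ with probability tending to one.

Gradient flow does not have this property. It already fails for $U=\sum_iV(x_i)$ when $V$ has a nondegenerate local minimum which is not global. The chain succeeds because some coordinates climb barriers while the total energy falls. The constant $K$ may be very large for small $\eta$.

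Below, $c$ and $C$ denote positive constants independent of $d$, which may change from line to line.

## 3. Proof of Theorem 2.1

We use the following result of Talagrand.

**Theorem 3.1.** See Ref. 14. A random vector $\xi'$ with law $\rho$ can be coupled to a standard Gaussian vector $\zeta$ so that $E|\xi'-\zeta|^2\le2H(\rho|\varphi)$.

An accepted step is a Gaussian vector conditioned on an event. Theorem 3.1 says that such conditioning moves it by an amount which does not depend on the dimension.

We work in a setting which covers all four theorems. Let $q_k(\xi)\in[0,1]$ be the acceptance probability at step $k$, and let $\beta_k\in[0,B_0]$. Both are determined by the past. Put

$$a_k=\int q_k\varphi\,d\xi,\qquad v_k=\tfrac12\sigma\beta_k\nabla U(X_k),\qquad r_k=\int\xi q_k\varphi\,d\xi+a_kv_k .$$

Construct the chain as follows. At step $k$, draw an acceptance indicator $\chi_k$ with conditional mean $a_k$. If $\chi_k=1$, draw a pair $(\xi_k,\zeta_k)$ with marginal densities $q_k\varphi/a_k$ and $\varphi$, such that, conditionally,

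$$E|\xi_k-\zeta_k|^2\le2\log(1/a_k). \tag{5}$$

This is possible by Theorem 3.1, since $q_k\le1$. Set $X_{k+1}=X_k+\sigma\xi_k$, and extend $W$ over a time $\sigma^2$ by a Brownian bridge with increment $\sigma\zeta_k$. If $\chi_k=0$, neither process advances.

Given the past and the acceptance, each new piece is a Brownian path. Hence $W$ is a Wiener process; if acceptances cease, we continue it independently. Take $\beta(t)=\beta_k$ on the piece added at step $k$. This process is nonanticipative. Let $Y$ solve (2), and write $Y_k=Y(\sigma^2N_k)$ and $e_k=X_k-Y_k$.

**Lemma 3.1.** Assume (A1). Let $\kappa$ be a stopping time, and put

$$\Theta=1+\sup_kE\{(a_k|v_k|^2+d|r_k|^2)\,1(k<\kappa)\}.$$

(a) We have $E\max_{k\le td\wedge\kappa}|e_k|^2\le C\Theta$, where $C=C(L,\ell,B_0,t)$.

(b) Suppose also that (A2) holds, $\beta_k=1$, $a_k\ge a_*>0$, and $\kappa=\infty$. Then, for large $d$,

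$$\sup_jE\max_{j\le k\le j+td}|e_k|^2\le C\Theta,$$

where $C$ also depends on $m$ and $a_*$.

**Proof.** Subtracting the two dynamics gives

$$e_{k+1}-e_k=M_k+\sigma r_k-\tfrac12\sigma^2\beta_k\chi_k[\nabla U(X_k)-\nabla U(Y_k)]+R_k, \tag{6}$$

where

$$M_k=\sigma[\chi_k(\xi_k-\zeta_k+v_k)-r_k],\qquad R_k=\tfrac12\beta_k\int_{\sigma^2N_k}^{\sigma^2N_{k+1}}[\nabla U(Y(u))-\nabla U(Y_k)]\,du .$$

The $M_k$ are martingale differences. By (5) and $2a\log(1/a)\le1$, their conditional second moments are at most $2\sigma^2(1+a_k|v_k|^2)$.

Let $\omega_k$ be the largest displacement of $W$ on the piece added at step $k$, or zero if there is none. Its conditional second moment is at most $4\ell^2$. Gronwall's inequality on this piece gives

$$|R_k|\le C\sigma^2\chi_k(\omega_k+\sigma|v_k|+\sigma^2|e_k|).$$

Sum (6) over $k<td\wedge\kappa$. By Doob's inequality, the maximum of the martingale part has $L^2$ norm at most $C\sqrt\Theta$. By the triangle inequality, so has

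$$\sum_k\,[\sigma|r_k|+\sigma^2\chi_k(\omega_k+\sigma|v_k|)].$$

The remaining terms are bounded by $C\sigma^2\sum_k|e_k|$. The discrete Gronwall inequality proves (a).

For (b), strong convexity gives $e_k\cdot[\nabla U(X_k)-\nabla U(Y_k)]\ge m|e_k|^2$. The bounds above give

$$\|\sigma r_k+R_k\|_2\le (C/d)(\sqrt\Theta+\sigma^2\|e_k\|_2),\qquad \|e_{k+1}-e_k\|_2^2\le (C/d)(\Theta+\sigma^2\|e_k\|_2^2).$$

Expanding $|e_{k+1}|^2$ by (6), we obtain for large $d$

$$E|e_{k+1}|^2\le(1-c/d)E|e_k|^2+C\Theta/d .$$

Thus $\sup_jE|e_j|^2\le C\Theta$. Now repeat the proof of (a), starting at step $j$. □

**Proof of Theorem 2.1.** Take $q_k=s(D(X_k,\cdot)/T_k)$ and $\beta_k=\beta_k(X_k)$. Gaussian integration by parts and (3) give

$$r_k=(\sigma/T_k)\int s'(D/T_k)\,[\nabla U(X_k+\sigma\xi)-\nabla U(X_k)]\,\varphi\,d\xi .$$

Since $|s'|\le s\le1$, the Cauchy–Schwarz inequality yields

$$|r_k|\le(L\sigma^2/T_*)\sqrt{a_kd}\le C\sqrt{a_k/d}.$$

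By (5), we have $|\int\xi q_k\varphi\,d\xi|^2\le2a_k^2\log(1/a_k)\le a_k$. The definition of $r_k$ now gives $a_k|v_k|^2\le C$. Hence $\Theta\le C$, and Lemma 3.1(a) applies. □

## 4. Proof of Theorem 2.2

We show that, in equilibrium, the energy increment is close to a Gaussian variable whose mean is half its variance.

**Lemma 4.1.** Assume (A1). Let $\gamma\ge0$, and let $\pi_\gamma\propto e^{-\gamma U}$ be a probability measure on $\mathbb R^d$ or on the torus. Let $V$ be an $L$-Lipschitz gradient field on the same space. For $|t|\le1/(2L)$,

$$\int\exp\{t(\operatorname{div}V-\gamma V\cdot\nabla U)-t^2(L^2d+\gamma L|V|^2/2)\}\,d\pi_\gamma\le1 .$$

**Proof.** The map $x\mapsto x+tV(x)$ is a bi-Lipschitz bijection. Change variables by this map in $\int e^{-\gamma U}dx$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the logarithm of the Jacobian is at least $t\operatorname{div}V-t^2L^2d$. Also,

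$$U(x+tV)\le U(x)+tV\cdot\nabla U+Lt^2|V|^2/2 .\qquad\square$$

Define

$$\mu(x)=E\,D(x,\xi),\qquad R(x)^2=E\,[D(x,\xi)-\sigma\nabla U(x)\cdot\xi-\nu(x)^2/2]^2 .$$

Note that $|\mu|\le L\ell^2/2$.

**Lemma 4.2.** Assume (A1). Then

$$\int e^{c\nu^2}d\pi\le C,\qquad \pi\{\nu>C\}\le e^{-cd}, \tag{7}$$

$$\pi\{\sqrt d\,|\mu-\nu^2/2|>y\}\le Ce^{-c\min(y^2,d)},\qquad y>0, \tag{8}$$

$$\int R^4\,d\pi\le C/d^2. \tag{9}$$

**Proof.** Lemma 4.1 with $V=\nabla U$ and $t=-1/(2L)$ gives

$$\int\exp\{3|\nabla U|^2/(8L)\}\,d\pi\le e^{3d/4}.$$

The inequalities of Jensen and Markov then give (7).

Next, take

$$V(x)=\sigma^{-2}\int_0^{\sigma^2}E\,\nabla U(x+\sqrt u\,\xi)\,du .$$

This is an $L$-Lipschitz gradient field, and $|V-\nabla U|\le L\ell$. The heat equation gives $\mu=\frac12\sigma^2\operatorname{div}V$. Hence, with $\psi=\operatorname{div}V-V\cdot\nabla U$,

$$|\mu-\nu^2/2|\le\tfrac12\sigma^2|\psi|+\tfrac12\sigma L\ell\,\nu .$$

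On $\{\nu\le C\}$, we have $|V|^2\le Cd$. For $y\le\sqrt d$, Lemma 4.1 with $t=\pm cy/\sqrt d$ therefore gives

$$\pi\{|\psi|>y\sqrt d,\ \nu\le C\}\le2e^{-cy^2}.$$

Together with (7), this proves (8).

Finally, by the Gaussian Poincaré inequality, the variance of $D-\sigma\nabla U\cdot\xi$ is at most $\sigma^2L^2\ell^2$. Thus $R^2\le(\mu-\nu^2/2)^2+C/d$. Integrate (8) over $y\le\sqrt d$. On the remaining event, of probability at most $Ce^{-cd}$, use $|\mu-\nu^2/2|\le C+\nu^2$ and (7). This proves (9). □

**Proof of Theorem 2.2.** Let $G$ be normal with mean $\nu^2/2$ and variance $\nu^2>0$. Then $E[e^{-G}f(-G)]=Ef(G)$. By (1), $s'(u)=-s(u)-e^{-u}s'(-u)$ almost everywhere, and so $Es'(G)=-\alpha(\nu)/2$. Integration by parts gives

$$E[\xi\,s(\nu^2/2+\sigma\nabla U\cdot\xi)]=-\tfrac12\alpha(\nu)\,\sigma\nabla U .$$

This identity is trivial when $\nu=0$.

Use the construction of Section 3 with $\beta_k=1$, so that $|v_k|=\nu(X_k)/2$. The function $s$ is 1-Lipschitz, and $|E\,\xi f(\xi)|\le\|f\|_2$. Hence

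$$|a_k-\alpha(\nu(X_k))|\le R(X_k),\qquad |r_k|\le(1+\nu(X_k)/2)R(X_k). \tag{10}$$

Since $X_k\sim\pi$, Lemma 4.2 gives $\Theta\le C$. The first assertion follows from Lemma 3.1(a).

The diffusion $Z$ is stationary and reversible. Its forward–backward martingale decomposition (Ref. 15, Section 5.7) gives

$$E\sup_{u\le t\ell^2}|f(Z(u))-f(Z(0))|^2\le C$$

for every 1-Lipschitz $f$. The function $\nu$ is $\sigma L$-Lipschitz. Combining these facts with the first assertion, we get $\|\nu(X_k)-\nu(X_0)\|_2\le C/\sqrt d$ for $k\le td$. Moreover,

$$|\alpha(\nu)-\alpha(\nu')|\le(1+\nu+\nu')|\nu-\nu'|. \tag{11}$$

By (7), (9), and (10), it follows that $E|a_k-\alpha(\nu(X_0))|\le C/\sqrt d$. The process $N_k-\sum_{j<k}a_j$ is a martingale with increments bounded by one. Doob's inequality completes the proof. □

## 5. Proof of Theorem 2.3

Cutoff for diffusions with convex potentials is due to Salez (Ref. 16), and a transport approach is given in Ref. 17. To pass to the chain, we combine our coupling with two known devices. One is the use of a maximal inequality to handle random times, as in Ref. 18. The other is a gradual shift of paths, as in Ref. 19.

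Assume (A1) and (A2) throughout this section. Let $a(x)=Es(D(x,\xi))$. We have

$$m\sigma^2|\xi|^2/2\le D-\sigma\nabla U\cdot\xi\le L\sigma^2|\xi|^2/2 .$$

By the symmetry $\xi\mapsto-\xi$, there is a constant $a_*>0$ such that

$$a_*\le a(x)\le1-a_*\quad\text{for all }x. \tag{12}$$

In particular, Lemma 3.1(b) applies to the coupling of Theorem 2.2.

We use the following published facts. Norms are in $L^2(\pi)$.

(F1) If $f$ is 1-Lipschitz, then $S_tf$ is $e^{-mt/2}$-Lipschitz, and $f$ is sub-Gaussian with variance parameter $1/m$ under $\pi$ and under every $S_t(x,\cdot)$. If $|f|\le1$, then $S_1f$ is 1-Lipschitz. See Ref. 20.

(F2) The Metropolis operator $P_{\rm M}$ is nonnegative definite and has spectral gap at least $c(m,L,\ell)/d$. See Ref. 10.

(F3) A reversible Markov operator $Q$ satisfies $\|\sup_j|Q^{2j}f|\|\le2\|f\|$. See Ref. 21.

By (1), the Dirichlet form of the heat-bath chain lies between that of the Metropolis chain and half of it. So (F2) holds for both chains. For $\int f\,d\pi=0$ and integer $J$, we conclude that

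$$\Big\|\sup_{j\ge Jd}|P^jf|\Big\|\le4e^{-cJ}\|f\|. \tag{13}$$

Put $\bar\alpha=\alpha(\bar\nu)$, which is bounded below by (7). By (F1), $\sqrt d(\nu-\bar\nu)$ is sub-Gaussian under $\pi$. For the stationary chain, (9)–(11) then give

$$E|N_k-k\bar\alpha|\le\sqrt k+Ck/\sqrt d . \tag{14}$$

Also, (7) and (8) show that $\sqrt d\,|\mu-\bar\nu^2/2|$ satisfies the tail bound in (8). This quantity is at most $C\sqrt d$, and so

$$\int\exp\{c_1d(\mu-\bar\nu^2/2)^2\}\,d\pi\le C \tag{15}$$

for some $c_1>0$.

Let $w_t(x)$ be the Wasserstein-1 distance from $S_t(x,\cdot)$ to $\pi$, and let $\bar w_t=\int w_t\,d\pi$. By (F1), $w_t$ is 1-Lipschitz, so its variance is at most $1/m$.

**Lemma 5.1.** For large $d$, we have $c\log d\le t_d\le C\log d$. Moreover, $\bar w_t\le C$ for $t\ge t_d+1$, and

$$\bar w_{t_d-u}\ge\tfrac12e^{m(u-2)/2},\qquad 2\le u\le t_d .$$

**Proof.** By (F1), $\bar w_{t+u}\le e^{-mu/2}\bar w_t$ and $\delta_Z(t+1)\le\bar w_t$. These imply the last assertion. Since $\bar w_0\le\sqrt{2d/m}$, they also give $t_d\le C\log d$.

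Let $t\ge t_d+1$. On a set of $x$ of measure at least $1/3$, the laws $S_t(x,\cdot)$ and $\pi$ have a common part of mass at least $1/4$. For a 1-Lipschitz function, its average over this common part is within $2/\sqrt m$ of its mean under either law. Hence $w_t\le4/\sqrt m$ on that set. The variance bound gives $\int w_t^2\,d\pi\le C$.

Let $f_i$ be the centered $i$th coordinate. Its Dirichlet form is $1/2$, and $\|f_i\|^2\ge1/L$ by the Cramér–Rao inequality. Jensen's inequality for the spectral measure gives

$$\int w_t^2\,d\pi\ge\sum_i\|S_tf_i\|^2\ge(d/L)e^{-Lt}.$$

Taking $t=t_d+1$ shows that $t_d\ge c\log d$. □

The next lemma converts a bounded distance into a bounded relative entropy.

**Lemma 5.2.** Fix $R_0>0$ and an integer $K$. There is a function $F\ge0$ with $\int F\,d\pi\le C(R_0,K)$ and the following property. Let $|x'-x|\le R_0$, start the chain at $x$, and put

$$\tilde X_k=X_k+(1-N_k/d)_+(x'-x).$$

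Then the law of $\tilde X_{Kd}$ has relative entropy at most $F(x)+F(x')$ with respect to $P^{Kd}(x',\cdot)$.

**Proof.** Let $H_k$ be the relative entropy of the law of $(\tilde X_0,\dots,\tilde X_k)$ with respect to that of the chain started at $x'$. The path of $\tilde X$ almost surely determines those of $N$ and $X$.

Condition on this path, and write $y=X_k$ and $\tilde y=\tilde X_k$. Put $h=(x'-x)/(\sigma d)$ if $N_k<d$, and $h=0$ otherwise. Then $|h|\le C/\sqrt d$. Under the two laws, a move to $\tilde y+\sigma(\xi-h)$ has the respective densities

$$p(\xi)=\varphi(\xi)s(D(y,\xi)),\qquad \tilde p(\xi)=\varphi(\xi-h)s(D(\tilde y,\xi-h)).$$

Let $\Lambda=\log(\tilde p/p)$. Including the atoms for rejection, the conditional relative entropy of this step is at most

$$\int(e^\Lambda-1-\Lambda)\,p\,d\xi+\frac{(a(y)-a(\tilde y))^2}{1-a(\tilde y)}\le C\int\Lambda^2e^{2|\Lambda|}\varphi\,d\xi . \tag{16}$$

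Here we used (12) and $a(\tilde y)-a(y)=\int(e^\Lambda-1)p\,d\xi$.

By (1), $\log s$ is 1-Lipschitz. Therefore

$$|\Lambda|\le|\xi\cdot h|+|h|^2/2+|\Gamma(\xi)|,\qquad \Gamma(\xi)=D(\tilde y,\xi-h)-D(y,\xi).$$

By (A1), $\Gamma$ has Lipschitz constant at most $\sigma LR_0$, and

$$|E\Gamma-\mu(\tilde y)+\mu(y)|\le C(1+\nu(y))/\sqrt d .$$

Since $\mu$ is bounded, Gaussian concentration bounds (16) by

$$C(\mu(\tilde y)-\mu(y))^2+Ce^{C_1\nu(y)}/d$$

for some constant $C_1$.

Put $F_0=\exp\{c_1d(\mu-\bar\nu^2/2)^2\}+e^{C_1\nu}$. By (7) and (15), $\int F_0\,d\pi\le C$. The entropy inequality gives

$$c_1d\,E(\mu(\tilde X_k)-\bar\nu^2/2)^2\le H_k+\log P^kF_0(x').$$

The chain rule for relative entropy now yields

$$H_{k+1}\le H_k+(C/d)[H_k+P^kF_0(x)+P^kF_0(x')].$$

By Gronwall's inequality, we may take $F=(C/d)\sum_{k<Kd}P^kF_0$. □

**Proof of Theorem 2.3.** Use the stationary coupling of Theorem 2.2, and fix $\epsilon>0$. Since $\delta_X$ is nonincreasing and $\epsilon$ is arbitrary, it suffices to show that $\delta_X\ge1-2\epsilon$ at a time $Cd$ before $t_d/(\sigma^2\bar\alpha)$, and that $\delta_X\le5\epsilon$ at a time $Cd$ after it.

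*Lower bound.* Let $t=t_d-u$, where $u$ is a large constant, and let $k=\lfloor(t-1)/(\sigma^2\bar\alpha)\rfloor$. By (14), $\sigma^2N_k\le t$ with probability tending to one.

Given $X_0=x$, choose a 1-Lipschitz $f$ with $\int f\,d\pi=0$ and $S_tf(x)=w_t(x)$. The function $f^*=\sup_{v\ge0}|S_vf|$ is 1-Lipschitz. Applying (F3) on finer and finer grids gives $\|f^*\|\le2/\sqrt m$.

The martingale $S_{t-v}f(Z(v))$, $0\le v\le t$, starts at $w_t(x)$ and has quadratic variation at most $1/m$. Let $M^*$ be its largest deviation from its initial value. When $\sigma^2N_k\le t$,

$$f^*(X_k)\ge\bar w_t-|w_t(X_0)-\bar w_t|-M^*-|e_k| .$$

The last three terms are bounded in $L^2$, uniformly in $u$ and $d$. Choose a constant $y$ so large that $\pi\{f^*>y\}\le\epsilon$ for every $x$. By Lemma 5.1, we can then choose $u$ so that $f^*(X_k)>y$ with probability at least $1-\epsilon$ for large $d$. Hence $\delta_X(k)\ge1-2\epsilon$.

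*Upper bound.* Let $n=\lceil(t_d+1)/\sigma^2\rceil$, and let $\tau$ be the first $k$ with $N_k=n$. By (14), $|\tau-n/\bar\alpha|\le d$ with probability tending to one. By Lemma 3.1(b), $|X_\tau-Z(n\sigma^2)|$ is therefore bounded in probability.

Given $X_0$, couple $Z(n\sigma^2)$ optimally to a point $X'$ with law $\pi$, using independent additional randomness. Then $X'$ is independent of $X_0$. By Lemma 5.1, there is a constant $R_0$ such that $|X_\tau-X'|\le R_0$ outside an event of probability $\epsilon$.

The chain of accepted moves preserves the measure $a\pi$. By (12), the law of $X_\tau$ is thus at most $\pi/a_*$. Take $K=\lceil2/a_*\rceil$ in Lemma 5.2. There is a constant $H_*$ such that $F(X_\tau)+F(X')\le H_*$ outside a further event of probability $\epsilon$.

Apply Lemma 5.2 to the chain after time $\tau$, with $x=X_\tau$ and $x'=X'$. With probability tending to one, at least $d$ of the next $Kd$ candidates are accepted. In that case, $\tilde X_{Kd}=X_{\tau+Kd}$.

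Let $G_x$ be any measurable family of sets with $\pi(G_x)\le\delta$. For probability measures $\rho$ and $Q$, the entropy inequality gives

$$\rho(G)\log(1/\delta)\le H(\rho|Q)+Q(G)/\delta .$$

Since $X'$ has law $\pi$ and is independent of $X_0$, we have $E\,P^{Kd}(X',G_{X_0})\le\delta$. Consequently,

$$\Pr\{X_{\tau+Kd}\in G_{X_0}\}\le2\epsilon+\frac{H_*+1}{\log(1/\delta)}+o(1). \tag{17}$$

Fix $\delta$ so that the middle term is at most $\epsilon$.

Put $k=\lceil n/\bar\alpha\rceil+(K+J+1)d$. For each $x$, choose a centered indicator function $f_x$ with $P^kf_x(x)=\|P^k(x,\cdot)-\pi\|_{\rm TV}$. Let

$$G_x=\Big\{\sup_{j\ge Jd}|P^jf_x|>\epsilon\Big\}.$$

By (13), $\pi(G_x)\le\delta$ if $J$ is a large constant. With probability tending to one, $\tau+Kd\le k-Jd$. The strong Markov property at $\tau+Kd$ and (17) give

$$\delta_X(k)=E\,f_{X_0}(X_k)\le4\epsilon+o(1).$$

All error terms are uniform over energies satisfying (A1) and (A2). □

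## 6. Proof of Theorem 2.4

We first construct the schedule and show that its diffusion stays near equilibrium. The use of entropy production per coordinate follows the free-energy method of Holley and Stroock (Ref. 22). We then show that the chain follows this diffusion.

By periodicity, $|\nabla U|\le L\sqrt d$, and the oscillation of $U$ is at most $Ld$. Put $b(x)=\Delta U(x)/d$ and $g(x)=|\nabla U(x)|/\sqrt d$. The functions $U/d$, $b$, and $g$ are all $(L/\sqrt d)$-Lipschitz. For a law $\rho$, write

$$u(\rho)=\int (U/d)\,d\rho,\qquad b(\rho)=\int b\,d\rho,\qquad g(\rho)^2=\int g^2\,d\rho .$$

Let $u_*=u(\pi_{B'})+\eta$.

**Lemma 6.1.** There are $g_0>0$ and $\epsilon\in(0,\eta]$ such that the following holds for large $d$. If $u(\rho)\ge u_*$ and $H(\rho|\pi_\gamma)\le\epsilon d$ for some $\gamma\in[0,B]$, then

$$g(\rho)>2g_0,\qquad b(\rho)/g(\rho)^2\le(B'+B)/2 .$$

**Proof.** The function $\beta\mapsto u(\pi_\beta)$ is nonincreasing. For any law $\rho'$ and any $\gamma'\ge B'$, the entropy inequality applied to $(\gamma'-B')U$ therefore gives

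$$(\gamma'-B')[u(\rho')-u(\pi_{B'})]\le H(\rho'|\pi_{\gamma'})/d . \tag{18}$$

In particular, $\gamma\le B'+\epsilon/\eta$.

Suppose that $g(\rho)\le2g_0$. Run (2) from $\rho$, with $\beta\equiv\gamma$, for a time $\sqrt\epsilon$. Relative entropy decreases at rate $I/2$. So, at some time in this interval, the law $\rho'$ satisfies $I(\rho'|\pi_\gamma)\le2\sqrt\epsilon\,d$. Meanwhile, $u$ and $g$ change by at most $C\epsilon^{1/4}$. Hence

$$I(\rho'|\pi_B)/d\le4\sqrt\epsilon+2B^2(2g_0+C\epsilon^{1/4})^2 .$$

Fix $g_0$ small enough. For all small $\epsilon$, condition (A4) then gives $H(\rho'|\pi_B)\le(B-B')\eta d/2$. By (18), $u(\rho')\le u_*-\eta/2$. This is a contradiction once $C\epsilon^{1/4}<\eta/2$.

Finally, apply Lemma 4.1 with $V=\nabla U$ and $t=\sqrt\epsilon$. The entropy inequality gives $b(\rho)\le\gamma g(\rho)^2+C\sqrt\epsilon$. Decreasing $\epsilon$ proves the second assertion. □

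Let $\lambda(\theta)=\Phi'(\theta)/\Phi(-\theta)$. A standard normal variable conditioned to exceed $\theta$ has mean $\lambda$ and variance $1-\lambda(\lambda-\theta)$. We use the standard bounds

$$\theta_+<\lambda(\theta)\le\theta_++1,\qquad \lambda(\theta)(\lambda(\theta)-\theta)\le1. \tag{19}$$

For $g\ge g_0$, define

$$\Psi(b,g)=\frac{2\lambda(\theta)}{\ell g},\qquad \theta=\frac{\ell b}{2g}.$$

For $g<g_0$, set $\Psi(b,g)=\Psi(b,g_0)$. This function is bounded and Lipschitz for $|b|\le L$ and $0\le g\le L$. Picard iteration therefore gives a unique solution $\bar Y$ of (2), started uniformly, whose laws $\rho_t$ and deterministic schedule satisfy

$$\beta(t)=\Psi(b(\rho_t),g(\rho_t)).$$

Let $t_*$ be the first time at which $u(\rho_t)\le u_*$.

**Lemma 6.2.** For each sufficiently large $\ell$ and all large $d$, we have $t_*\le C(\ell)$. For $t\le t_*$,

$$\mathcal H(t):=\min_{0\le\gamma\le B}H(\rho_t|\pi_\gamma)/d\le\epsilon,$$

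and $\beta(t)\le B$ for $t<t_*$.

**Proof.** Consider a time $t<t_*$ at which $\mathcal H(t)\le\epsilon$. Write $u,b,g$ for the values at $\rho_t$. By Lemma 6.1 and (19), $g>2g_0$ and

$$\beta(t)\le b_+/g^2+2/(\ell g)\le B,$$

provided $\ell$ is large. Itô's formula and (19) give

$$\dot u=\tfrac12(b-\beta g^2)=-(g/\ell)(\lambda(\theta)-\theta)<0,\qquad \beta|\dot u|\le2/\ell^2. \tag{20}$$

For every fixed $\gamma\ge0$, the Fokker–Planck equation now gives

$$\partial_t\,\frac{H(\rho_t|\pi_\gamma)}{d}=-\frac{I(\rho_t|\pi_{\beta(t)})}{2d}+(\gamma-\beta(t))\dot u\le-\frac{I(\rho_t|\pi_{\beta(t)})}{2d}+\frac2{\ell^2}. \tag{21}$$

Let $\delta$ correspond to $\epsilon/2$ in (A4), and take $\ell^2>4/\delta$. If $\epsilon/2<\mathcal H(t)\le\epsilon$, then $I(\rho_t|\pi_{\beta(t)})>\delta d$, and (21) is negative for every $\gamma$. Since $\mathcal H$ is continuous and $\mathcal H(0)=0$, it cannot reach $\epsilon$ before $t_*$.

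Thus (20) holds for all $t<t_*$, with $g>2g_0$ and $|\theta|\le\ell L/(4g_0)$. It follows that $-\dot u\ge c(\ell)$. Since $u$ can decrease by at most $L$, we get $t_*\le C(\ell)$. □

**Proof of Theorem 2.4.** Part (b), for the process $\bar Y$, is contained in Lemma 6.2. Fix $\ell$ as in that lemma.

By (A3) and the heat equation, $\mu(x)=\ell^2b(x)/2+O(d^{-1/2})$. The Gaussian Poincaré inequality then gives, uniformly in $x$,

$$E\,[D(x,\xi)-\ell^2b(x)/2-\sigma\nabla U(x)\cdot\xi]^2\le C/d .$$

Suppose that $g(x)\ge g_0$. Put $n=\nabla U(x)/|\nabla U(x)|$ and $\theta=\ell b(x)/(2g(x))$. Apply Chebyshev's inequality at the level $d^{-1/3}$, and use the bounded density of $n\cdot\xi$. We find that the events $\{D<0\}$ and $\{n\cdot\xi<-\theta\}$ differ on a set of probability $O(d^{-1/3})$. Therefore

$$\Pr\{D<0\}=\Phi(-\theta)+O(d^{-1/3}),\qquad E[\xi\,1(D<0)]=-\Phi'(\theta)n+O(d^{-1/6}). \tag{22}$$

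Use the construction of Section 3 with

$$\beta_k=\Psi(b(X_k),g(X_k)),\qquad \kappa=\min\{k:g(X_k)<g_0\}.$$

For $k<\kappa$, we have $v_k=\lambda(\theta)n$. By (22), $|r_k|\le Cd^{-1/6}$ and $a_k\ge c_2>0$ for large $d$. Choose an integer $K$, independent of $d$, with $K\ge t_*$ and $c_2\ell^2K\ge t_*+1$. Lemma 3.1(a) gives

$$E\max_{k\le Kd\wedge\kappa}|X_k-Y(\sigma^2N_k)|^2\le Cd^{2/3}. \tag{23}$$

Drive $\bar Y$ by the same $X_0$ and $W$. Its drift has a dimension-free Lipschitz constant. Hence $\bar Y(t)$ is a Lipschitz function of $X_0$ and of $W$ in the Cameron–Martin norm, with a constant independent of $d$. The Poincaré inequality for the product of uniform and Wiener measures shows that $U/d$, $b$, and $g$ have variance $O(1/d)$ at $\bar Y(t)$.

Also, $\bar Y/\sqrt d$ is equicontinuous in probability, uniformly in $d$. Using a finite grid of times, we see that these three functions of $\bar Y(t)$ differ from $u(\rho_t)$, $b(\rho_t)$, and $g(\rho_t)$ by $o(1)$ in probability, uniformly for $t\le t_*$.

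Let $\mathcal E(t)=d^{-1/2}\sup_{v\le t}|Y(v)-\bar Y(v)|$, for $t\le t_*\wedge\sigma^2N_{Kd\wedge\kappa}$. By (23) and the Lipschitz property of $\Psi$, the two schedules differ at time $t$ by at most $C\mathcal E(t)+o(1)$. Since $|\nabla U|\le L\sqrt d$,

$$\mathcal E(t)\le C\int_0^t\mathcal E(v)\,dv+o(1).$$

So $\mathcal E\to0$ in probability on this interval.

It remains to remove the stopping. If $t_*=0$, parts (a) and (c) follow at once from the concentration of $U(X_0)/d$. Otherwise, $g(\rho_t)\ge2g_0$ on $[0,t_*]$, while $g(X_\kappa)<g_0$. Hence the event $\{\kappa\le Kd,\ \sigma^2N_\kappa\le t_*\}$ has probability tending to zero. So does $\{\kappa>Kd,\ \sigma^2N_{Kd}\le t_*\}$, because $a_k\ge c_2$ before $\kappa$. This proves (a), with $\bar Y$ as the diffusion.

In particular, with probability tending to one, the chain comes within $o(\sqrt d)$ of $\bar Y(t_*)$ by step $Kd$. Its energy there is at most $(u_*+o(1))d$. Since its energy never increases, (c) follows. □

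**Proof of Corollary 2.1.** The Hessian of $U$ has bounded entries and boundedly many nonzero entries in each row. Each derivative $\partial_i\Delta U$ is also bounded. Thus (A1) and (A3) hold. We verify (A4) for every $B$.

Given an integer $q$, and for large $d$, remove a set $\Gamma$ of at most $Cd/q$ sites so that the remaining sites form noninteracting boxes of side at most $q$. Given the coordinates in $\Gamma$, the measure $\pi_\beta$ is a product over these boxes. By bounded perturbation and tensorization (Ref. 20), it satisfies a logarithmic Sobolev inequality with a constant $C(q)$, uniformly for $\beta\le B$.

Changing one coordinate changes $U$ by a bounded amount. So the $\Gamma$-marginal of $\pi_\beta$ has density at least $e^{-C|\Gamma|}$. The chain rule for entropy gives

$$H(\rho|\pi_\beta)\le C(q)I(\rho|\pi_\beta)+C|\Gamma|+\int\rho_\Gamma\log\rho_\Gamma .$$

By the logarithmic Sobolev inequality for the uniform measure, the last term is at most

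$$C\sum_{i\in\Gamma}\int|\partial_i\log\rho|^2\,d\rho\le C[I(\rho|\pi_\beta)+|\Gamma|].$$

Choosing $q$ large and then $\delta$ small proves (A4).

Finally, integrate $e^{-\beta U}$ over a unit cube centered at a minimizer $x_*$, using $U(x_*+y)\le\min U+L|y|^2/2$. Since $H(\pi_\beta|\pi_0)\ge0$, this gives

$$\int U\,d\pi_\beta\le-\beta^{-1}\log\int e^{-\beta U}dx\le\min U+Cd\,\beta^{-1}\log(2+\beta).$$

Apply Theorem 2.4 with $B'$ large and with $\eta/3$ in place of $\eta$. □

## References

1. GELFAND, S. B., and MITTER, S. K., *Weak Convergence of Markov Chain Sampling Methods and Annealing Algorithms to Diffusions*, Journal of Optimization Theory and Applications, Vol. 68, pp. 483–498, 1991.
2. ROBERTS, G. O., GELMAN, A., and GILKS, W. R., *Weak Convergence and Optimal Scaling of Random Walk Metropolis Algorithms*, Annals of Applied Probability, Vol. 7, pp. 110–120, 1997.
3. BREYER, L. A., and ROBERTS, G. O., *From Metropolis to Diffusions: Gibbs States and Optimal Scaling*, Stochastic Processes and Their Applications, Vol. 90, pp. 181–206, 2000.
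4. MATTINGLY, J. C., PILLAI, N. S., and STUART, A. M., *Diffusion Limits of the Random Walk Metropolis Algorithm in High Dimensions*, Annals of Applied Probability, Vol. 22, pp. 881–930, 2012.
5. YANG, J., ROBERTS, G. O., and ROSENTHAL, J. S., *Optimal Scaling of Random-Walk Metropolis Algorithms on General Target Distributions*, Stochastic Processes and Their Applications, Vol. 130, pp. 6094–6132, 2020.
6. AGRAWAL, S., VATS, D., ŁATUSZYŃSKI, K., and ROBERTS, G. O., *Optimal Scaling of MCMC beyond Metropolis*, Advances in Applied Probability, Vol. 55, pp. 492–509, 2023.
7. SHERLOCK, C., *Optimal Scaling of the Random Walk Metropolis: General Criteria for the 0.234 Acceptance Rule*, Journal of Applied Probability, Vol. 50, pp. 1–15, 2013.
8. JOURDAIN, B., LELIÈVRE, T., and MIASOJEDOW, B., *Optimal Scaling for the Transient Phase of the Random Walk Metropolis Algorithm: The Mean-Field Limit*, Annals of Applied Probability, Vol. 25, pp. 2263–2300, 2015.
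9. KUNTZ, J., OTTOBRE, M., and STUART, A. M., *Diffusion Limit for the Random Walk Metropolis Algorithm out of Stationarity*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, Vol. 55, pp. 1599–1648, 2019.
10. ANDRIEU, C., LEE, A., POWER, S., and WANG, A. Q., *Explicit Convergence Bounds for Metropolis Markov Chains: Isoperimetry, Spectral Gaps and Profiles*, Annals of Applied Probability, Vol. 34, pp. 4022–4071, 2024.
11. *A Direct Approach to Transferring Poincaré Inequalities from Diffusions to Markov Chains*, Preprint, arXiv:2612.42881.
12. SANZ, E., and MARENDUZZO, D., *Dynamic Monte Carlo versus Brownian Dynamics: A Comparison for Self-Diffusion and Crystallization in Colloidal Fluids*, Journal of Chemical Physics, Vol. 132, 194102, 2010.
13. BEYER, H. G., *The Theory of Evolution Strategies*, Springer, Berlin, Germany, 2001.
14. TALAGRAND, M., *Transportation Cost for Gaussian and Other Product Measures*, Geometric and Functional Analysis, Vol. 6, pp. 587–600, 1996.
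15. FUKUSHIMA, M., OSHIMA, Y., and TAKEDA, M., *Dirichlet Forms and Symmetric Markov Processes*, 2nd Edition, De Gruyter, Berlin, Germany, 2011.
16. SALEZ, J., *Cutoff for Non-Negatively Curved Diffusion Processes*, Preprint, 2025.
17. PEDROTTI, F., and SALEZ, J., *A Transport Approach to the Cutoff Phenomenon*, Preprint, 2025.
18. BASU, R., HERMON, J., and PERES, Y., *Characterization of Cutoff for Reversible Markov Chains*, Annals of Probability, Vol. 45, pp. 1448–1487, 2017.
19. ALTSCHULER, J. M., and CHEWI, S., *Shifted Composition I: Harnack and Reverse Transport Inequalities*, Preprint, 2023.
20. BAKRY, D., GENTIL, I., and LEDOUX, M., *Analysis and Geometry of Markov Diffusion Operators*, Springer, Cham, Switzerland, 2014.
21. ROTA, G. C., *An "Alternierende Verfahren" for General Positive Operators*, Bulletin of the American Mathematical Society, Vol. 68, pp. 95–102, 1962.
22. HOLLEY, R., and STROOCK, D., *Diffusions on an Infinite Dimensional Torus*, Journal of Functional Analysis, Vol. 42, pp. 29–63, 1981.
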